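# Optimal Number of Nodes in the Integral Method for the Expected Logarithm of a Central Quadratic Form

Claude

*Autonomous unpublished manuscript*

**Abstract:** The integral method of Habib Zadeh and Hosseini obtains the expected logarithm of a central quadratic form by numerically integrating its Laplace transform. We determine how many nodes the best fixed quadrature rule needs to reach absolute error $e^{-L}$ on all unit-trace forms of dimension at most $d$ and condition number at most $\kappa$. The answer is an explicit integral, with a remainder $O(L\log L)$ that is uniform in $d\ge2$ and $\kappa$. For unrestricted $\kappa$, the leading term is $L^2/(2\pi^2)$ when $d\ll L$ and $L^2/\pi^2$ when $d\gg L$, with an explicit transition in between. The lower bound allows complex nodes and arbitrary weights. It also holds for every deterministic algorithm that samples the transform, adaptively or not, provided that the algorithm must be accurate on mixtures of such forms. Optimal node counts follow for the Kullback–Leibler divergences of angular central Gaussian and elliptical gamma distributions.

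**Keywords:** expected logarithm; central quadratic form; optimal quadrature; lower bound; Kullback–Leibler divergence

## 1. Introduction

The expected logarithm of a central quadratic form (CQF) is the term that has to be found numerically in the Kullback–Leibler (KL) divergence between two *angular central Gaussian* (ACG) distributions, or two *zero-mean elliptical gamma* (ZEG) distributions. Habib Zadeh and Hosseini [1] derived these divergences and wrote the expected logarithm as an integral of the Laplace transform of the form. Related integrals have other uses in information theory [2], and numerical methods for quadratic forms are surveyed in [3].

Each value of the integrand costs a determinant, or a product over all eigenvalues. In [1] the integral is passed to a general-purpose routine, and the effect of the dimension on running time is measured experimentally. This leaves open how few nodes a rule designed for CQFs could use, and whether that number depends on the dimension.

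After a logarithmic substitution, the trapezoidal rule [4] reaches error $e^{-L}$ with $O(L^2)$ nodes. Sharp constants are known in two neighbouring problems. The first is rational approximation of $\sqrt x$ on $[0,1]$, where degree $n$ gives an error of order $e^{-\pi\sqrt{2n}}$ (see [5,6]). Good approximants have poles whose density tapers linearly on a logarithmic scale [7,8]. The second is approximation by exponential sums [9]. The sharp rate for $x^{-\beta}$ on $[1,\infty)$ was obtained recently in [10], which is the closest earlier work to ours in method.

There are also quadrature lower bounds for norm balls of analytic functions [11,12]. They do not apply to the much smaller family of CQF transforms. We know of no earlier lower bound for that family.

In this paper we find the optimal number of nodes as a function of accuracy, dimension and condition number. For large condition numbers, the order $L^2$ cannot be improved even in dimension two. Passing to unbounded dimension costs asymptotically a factor of two, and the change takes place when the dimension is comparable to the number of digits required.

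### 1.1. Contributions

We prove three things.

- A lower bound on the number of nodes of any fixed rule. For mixtures of CQFs it extends to deterministic adaptive algorithms.
- An upper bound that matches it up to $O(L\log L)$, attained with positive nodes and weights.
- An explicit formula for the transition in the dimension, with its consequence for ACG and ZEG divergences.

Several tools are borrowed. Nonnegative test functions made from Blaschke factors appear in [10–12], and the treatment of adaptivity follows Bakhvalov [13]. Tapered node densities come from [7,8], and the idea of merging the nodes in a tail comes from [14].

The new steps are Lemmas 2 and 3. The first deconvolves a test function by a gamma kernel, with a cost that is sharp up to polynomial factors, uniformly in the shape parameter. The second realizes the result with matrices of trace exactly one. Together they determine the optimal taper, which is not linear in the transition regime.

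### 1.2. Outline

Section 2 states the main theorem and proves its two halves. Section 3 evaluates the node count and applies it to KL-divergences. Section 4 concludes. Three lemmas are proved in the appendices.

## 2. The Number of Nodes Needed by the Integral Method

Let $\Sigma$ be positive definite with eigenvalues $\lambda_1,\dots,\lambda_r$, and let $N_1,\dots,N_r$ be independent standard normal variables. Put

$$
U=\sum_{i=1}^r\lambda_iN_i^2,\qquad J(\Sigma)=\mathbb E[\log U],\qquad F_\Sigma(s)=\prod_{i=1}^r(1+\lambda_is)^{-1/2}.
$$

We have $F_\Sigma(s)=\mathbb E[e^{-sU/2}]$ for $s\ge0$. With principal branches, $F_\Sigma$ is analytic on $\mathcal D=\mathbb C\setminus(-\infty,0]$. Equation (13) of [1], with $N_1^2$ as the reference gamma variable, states that

$$
J(\Sigma)=\mathbb E[\log N_1^2]+\int_0^\infty G_\Sigma(s)\,\frac{ds}{s},\qquad G_\Sigma(s)=(1+s)^{-1/2}-F_\Sigma(s). \tag{1}
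$$

Since $J(c\Sigma)=J(\Sigma)+\log c$, we normalize the trace. For $d\in\{2,3,\dots,\infty\}$ and $\kappa\in[1,\infty]$, let $\mathcal S=\mathcal S(d,\kappa)$ consist of the positive definite matrices of finite order at most $d$, trace one and condition number at most $\kappa$. For $\Sigma\in\mathcal S$ and $s>0$,

$$
e^{-s/2}\le F_\Sigma(s)\le(1+s)^{-1/2},\qquad 0\le G_\Sigma(s)\le\min\{s,s^{-1/2}\}. \tag{2}
$$

A *rule with $n$ nodes* is an approximation

$$
Q(\Sigma)=c+\operatorname{Re}\sum_{j=1}^n w_jF_\Sigma(s_j), \tag{3}
$$

where $c\in\mathbb R$, $w_j\in\mathbb C$ and $s_j\in\mathcal D$ do not depend on $\Sigma$. Let $n_{\rm rule}$ be the least $n$ for which some rule satisfies $|Q-J|\le\varepsilon$ on $\mathcal S$.

We also consider a more generous model. For a finite signed measure $\mu$ on $\mathcal S$, write $F_\mu=\int F_\Sigma\,d\mu$ and $J(\mu)=\int J\,d\mu$. For fixed $s\in\mathcal D$, both integrands are bounded on $\mathcal S$. When $\mu$ is a probability measure, these are the transform and the expected logarithm of a mixture of CQFs.

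An *algorithm* evaluates $F_\mu$ at points of $\mathcal D$ and then returns a number. Each point, the decision to stop and the output may be arbitrary deterministic functions of the values already seen. Let $n_{\rm alg}$ be the least worst-case number of evaluations that gives $J(\mu)$ within $\varepsilon$ for every probability measure $\mu$ on $\mathcal S$. A rule that is accurate on $\mathcal S$ is accurate on mixtures, so $n_{\rm alg}\le n_{\rm rule}$.

The answer involves the function

$$
\Phi_k(\omega)=\int_0^\omega\Big(\frac\pi2+\arctan\frac tk\Big)dt
=\omega\Big(\frac\pi2+\arctan\frac\omega k\Big)-\frac k2\log\Big(1+\frac{\omega^2}{k^2}\Big),\qquad \omega\ge0. \tag{4}
$$

We set $\Phi_\infty(\omega)=\pi\omega/2$, and $\Phi_k^{-1}(y)=0$ for $y\le0$. The integral in (4) gives

$$
\frac\pi2\le\Phi_k'\le\pi,\qquad
\frac{\partial\Phi_k}{\partial k}=-\frac12\log\Big(1+\frac{\omega^2}{k^2}\Big),\qquad
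0\le\Phi_k(\omega)-\frac{\pi\omega}2\le\frac{\omega^2}{2k}. \tag{5}
$$

**Theorem 1.** *There are absolute constants $C$ and $L_0$ with the following property. Let $\varepsilon=e^{-L}$ with $L\ge L_0$, let $2\le d\le\infty$ and $1\le\kappa\le\infty$, and put*

$$
T=\min\{\log\kappa,\,2L\},\qquad \mathcal N=\frac1{2\pi}\int_0^T\Phi_{d/2}^{-1}\Big(L-\frac u2\Big)\,du. \tag{6}
$$

*Then*

$$
\mathcal N-CL\log L\ \le\ n_{\rm alg}\ \le\ n_{\rm rule}\ \le\ \mathcal N+CL\log L .
$$

By (5), $\mathcal N\ge LT/(4\pi^2)$. The theorem therefore gives the exact leading term whenever $L\to\infty$ and $\log\kappa/\log L\to\infty$.

Theorem 1 follows from Theorems 2 and 3 below. From now on $L$ is larger than a suitable absolute constant. The letter $C$ denotes positive absolute constants that may change between occurrences, and $u_+=\max\{u,0\}$.

### 2.1. Upper Bound

We use a trapezoidal rule whose node density is close to a prescribed function $\omega/(2\pi)$.

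**Lemma 1.** *Let $\omega:\mathbb R\to[0,\infty)$ be bounded and 1-Lipschitz. There are an increasing sequence $(u_j)_{j\in\mathbb Z}$, unbounded in both directions, and weights $w_j>0$ with the following properties.*

*(a) An interval $I$ contains at most $1+\frac1{2\pi}\int_I(\omega+11)\,du$ nodes. The weights in any unit interval sum to at most $C$.*

*(b) Let $\theta:\mathbb R\to[1,\pi]$ be 1-Lipschitz. Let $g$ be real on $\mathbb R$, analytic near the region $|\operatorname{Im}z|\le\theta(\operatorname{Re}z)$, and $O(e^{-|\operatorname{Re}z|/2})$ in that region. Then*

$$
\Big|\int_{\mathbb R}g(u)\,du-\sum_jw_jg(u_j)\Big|\le3\int_{\mathbb R}|g(u+i\theta(u))|\,e^{-\omega(u)\theta(u)}\,du .
$$

Appendix A contains the proof.

**Theorem 2.** *There are $n\le\mathcal N+CL\log L$ nodes $s_j>0$ and weights $w_j>0$ such that $\mathbb E[\log N_1^2]+\sum_jw_jG_\Sigma(s_j)$ is within $\varepsilon$ of $J(\Sigma)$ for all $\Sigma\in\mathcal S$.*

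**Proof.** Put $k=d/2$, $L'=L+3\log L$ and

$$
\omega(u)=\Phi_k^{-1}(L'-u_+/2).
$$

By (5), $\omega$ is $(1/\pi)$-Lipschitz and $\omega\le L$. We apply Lemma 1 to $g(z)=G_\Sigma(e^z)$. Note that $G_\Sigma$ is a difference of two transforms of members of $\mathcal S$.

Suppose first that $d\le L^2$, and take $\theta(u)=\pi/2+\arctan(\omega(u)/k)$. This function is 1-Lipschitz and its supremum is below $\pi$. For $|\arg s|\le\theta$ and $\lambda>0$,

$$
|1+\lambda s|\ge\sin\theta\cdot\max\{1,\lambda|s|\}.
$$

The largest eigenvalue is at least $L^{-2}$, and (4) gives $(\sin\theta)^{-k}=e^{\omega\theta-\Phi_k(\omega)}$. Hence

$$
|F_\Sigma(s)|\le e^{\omega\theta-\Phi_k(\omega)}\min\{1,L|s|^{-1/2}\}.
$$

If $d>L^2$, take $\theta=\pi/2-1/L$. For $|\arg s|\le\theta$ we have $\operatorname{Re}s\ge|s|/L^2$, so (2) gives

$$
|F_\Sigma(s)|\le F_\Sigma(\operatorname{Re}s)\le\min\{1,L|s|^{-1/2}\}.
$$

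In this case $\omega\theta\ge\Phi_k(\omega)-2$ by (5).

In both cases we obtain

$$
|g(u+i\theta)|\,e^{-\omega\theta}\le CL\,e^{-u_+/2-\Phi_k(\omega(u))}=CL\,e^{-\max\{L',\,u/2\}}. \tag{7}
$$

For $|s|\le1/2$ we have $|\log F_\Sigma(s)|\le|s|$, and so $|G_\Sigma(s)|\le C|s|$. For $u\le-1$, the left side of (7) is therefore at most $Ce^{u-L'}$. By Lemma 1, the infinite rule with nodes $s_j=e^{u_j}$ has error at most $CL^2e^{-L'}=C\varepsilon/L$.

We next shorten both tails. Let $m=\lceil2L\rceil$. Consider a positive measure on $(0,a]$ with infinite support and mass at most $C$. Its $m$-point Gauss rule has positive weights and nodes in $(0,a]$. The rule has error at most $C2^{-m}$ on any function that lies within $C2^{-m}$ of a polynomial of degree less than $m$ on $(0,a]$. By Taylor expansion, this includes functions that are analytic and bounded by $C$ on the disc $|t|\le2a$.

For the nodes $s_j\le1/4$, apply this fact to the measure $\sum w_js_j\delta_{s_j}$ and the function $G_\Sigma(s)/s$. The mass is bounded by Lemma 1(a).

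If $\log\kappa>2L$, discard the nodes beyond $S=e^{2L'}$. By (2), this costs at most $Ce^{-L'}$.

If $\log\kappa\le2L$, put $S=16m\kappa$ and $t=(S/s)^{1/2}$. For the nodes $s_j\ge S$, use the measure $\sum w_jt_j\delta_{t_j}$ on $(0,1]$ and the function $G_\Sigma/t$. A matrix of order $r$ in $\mathcal S$ has all eigenvalues at least $1/(r\kappa)$. If $r\le m$, then $\lambda_iS\ge16$, so

$$
F_\Sigma/t=t^{r-1}\prod_{i=1}^r(t^2+\lambda_iS)^{-1/2}
$$

is analytic and bounded by one for $|t|\le2$. If $r>m$, then

$$
F_\Sigma(s)\le\Big(1+\frac s{r\kappa}\Big)^{-r/2}\le\Big(1+\frac s{m\kappa}\Big)^{-m/2}\le(t/4)^m,
$$

so $F_\Sigma/t$ is within $4^{-m}$ of zero. In either case the Gauss estimate applies.

The total error is at most $C\varepsilon/L+C2^{-m}\le\varepsilon$. Apart from at most $2m$ Gauss nodes, all remaining $u_j$ lie in $[-\log4,\,T+C\log L]$. On $[0,T]$ we have $\omega(u)\le\Phi_k^{-1}(L-u/2)+2\log L$, and elsewhere $\omega\le L$. Lemma 1(a) gives the stated count. □

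### 2.2. Lower Bound

Given any nodes, we construct a signed combination of CQF transforms that vanishes at all of them and has a large integral. This is possible wherever the nodes are too sparse on a logarithmic scale.

To measure their density, let $\chi(z)$ be the constant multiple of $\exp(-\cosh(z/8))$ that is a probability density on $\mathbb R$, and put

$$
\rho(x)=\frac1{2\pi}\int_{\mathbb R}\chi(v)\log\coth^2\Big(\frac{v-x}8\Big)\,dv .
$$

The function $\log\coth^2(v/8)$ is nonnegative, has integral $4\pi^2$, and is $O(e^{-|v|/4})$ at infinity. Also $\chi'$ is bounded and $\chi(v)\le Ce^{-|v|/8}$. Therefore

$$
\int_{\mathbb R}\rho(x)\,dx=2\pi,\qquad|\rho'|\le C,\qquad0\le\rho(x)\le Ce^{-|x|/8}. \tag{8}
$$

Write $K_k(x)=(1+x/k)^{-k}$ for the Laplace transform of a gamma variable with shape $k$ and mean one.

**Lemma 2.** *Let $1/2\le k<\infty$, let $\zeta_0,\dots,\zeta_n$ lie in the strip $|\operatorname{Im}\zeta|<\pi$, and put $\omega=\sum_j\rho(\operatorname{Re}\zeta_j)$. There is a continuous real function $h$ with*

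$$
|h(v)|\le C(1+\omega)^{23}e^{\Phi_k(\omega)}e^{-2|v|} \tag{9}
$$

*such that*

$$
f(\zeta)=\int_{\mathbb R}K_k(e^{\zeta+v})\,h(v)\,dv
$$

*vanishes at every $\zeta_j$ and is nonnegative on $\mathbb R$. Moreover, $\int_{-R}^Rf\ge1/2$ for some $R\le8\log(1+\omega)+C$.*

The proof is given in Appendix B.

We now express this kernel through matrices in $\mathcal S$. Put $b=L^{32}$ and $\sigma(x)=(bx+1)/(b+x)$. For the rest of this subsection, choose

$$
\begin{aligned}
2k&=1,& y(s)&=s^2/(1+s)&&\text{if }d\le35,\\
2k&=\min\{d-35,\lfloor L^2\rfloor\},& y(s)&=s&&\text{if }d\ge36 .
\end{aligned}
$$

Either $0\le d/2-k\le35/2$ or $2k=\lfloor L^2\rfloor$. In both cases (5) shows that

$$
\Phi_k(\omega)\le\Phi_{d/2}(\omega)+C\log L\qquad(0\le\omega\le2L). \tag{10}
$$

**Lemma 3.** *Fix a real $u$ with $2\log b\le u\le\log(\kappa/b)$, and write $x=x(s)=e^{-u}y(s)$. There are matrices $\Sigma_i(v)\in\mathcal S$ and real coefficients $\alpha_i(v)$ with $|\alpha_i(v)|\le C$, for $0\le i\le3$ and continuous in $v\in\mathbb R$, together with a function $W$, such that the following hold.*

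*(a) For $s\in\mathcal D\cup\{0\}$ we have $\sigma(x)\in\mathcal D$ and*

$$
\sum_{i=0}^3\alpha_i(v)F_{\Sigma_i(v)}(s)=W(s)\,K_k\big(e^v\sigma(x)\big). \tag{11}
$$

*(b) For $s>0$ we have $W(s)>0$. If also $b^{-1/2}\le x\le b^{1/2}$, then $W(s)\ge L^{-C}e^{-u/2}$.*

*(c) If $d\ge36$, all the $\Sigma_i(v)$ have the same order and the same value of $\operatorname{tr}(\Sigma^2)$.*

The matrices are constructed in Appendix C.

Let $\mu_u$ be the law of $\Sigma_i(v)$ when $i$ is uniform on $\{0,1,2,3\}$ and $v$ is independent with density $e^{-2|v|}$. This measure does not depend on any nodes. For nodes $s_1,\dots,s_n\in\mathcal D$, define

$$
\Omega(u)=\sum_{j=1}^n\rho\big(\log|y(s_j)|-u\big),\qquad\text{so that}\qquad\int_{\mathbb R}\Omega(u)\,du=2\pi n. \tag{12}
$$

**Lemma 4.** *Let $n\le L^2$, let $u$ be as in Lemma 3, and suppose that $\Omega(u)\le L$. There is a real signed measure $\nu$ of total mass zero such that $|\nu|\le\mu_u$, $F_\nu(s_j)=0$ for $1\le j\le n$, and*

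$$
|J(\nu)|\ge L^{-C}\exp\Big(-\frac u2-\Phi_{d/2}(\Omega(u))\Big). \tag{13}
$$

**Proof.** Add the node $s_0=0$ and put $\zeta_j=\log\sigma(x(s_j))$. We have

$$
\frac{\sigma(x)}x=\frac{1+1/(bx)}{1+x/b},\qquad\sigma(1/x)=\frac1{\sigma(x)} .
$$

It follows that, for complex $x\ne-b,-1/b$,

$$
\begin{aligned}
\big|\log|\sigma(x)|-\log|x|\big|&\le Cb^{-1/2}&&\text{if }b^{-1/2}\le|x|\le b^{1/2},\\
\big|\log|\sigma(x)|\big|&\ge\tfrac12\log b-1&&\text{otherwise.}
\end{aligned} \tag{14}
$$

For a node in the first case, (8) shows that $\rho(\operatorname{Re}\zeta_j)$ differs from the corresponding term of $\Omega(u)$ by at most $Cb^{-1/2}$. In the second case, which includes $s_0$, we have $\rho(\operatorname{Re}\zeta_j)\le Cb^{-1/16}=CL^{-2}$. Hence

$$
\omega:=\sum_{j=0}^n\rho(\operatorname{Re}\zeta_j)\le\Omega(u)+C\le2L .
$$

Take $h$, $f$ and $R$ from Lemma 2, and define

$$
\tilde\nu=\sum_{i=0}^3\int_{\mathbb R}\alpha_i(v)h(v)\,\delta_{\Sigma_i(v)}\,dv .
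$$

By (11),

$$
F_{\tilde\nu}(s)=W(s)\,f\big(\log\sigma(x(s))\big).
$$

This function is nonnegative for $s>0$ and vanishes at $s_0,\dots,s_n$. Vanishing at $s_0=0$ means that $\tilde\nu$ has total mass zero. By (1), (2) and Fubini's theorem,

$$
-J(\tilde\nu)=\int_0^\infty F_{\tilde\nu}(s)\,\frac{ds}s .
$$

As $s$ runs through $(0,\infty)$, the variable $\zeta=\log\sigma(x(s))$ increases from $-\log b$ to $\log b$, with $d\zeta/d\log s\le2$. For large $L$ we have $R<\frac12\log b-1$. By (14), $|\zeta|\le R$ then implies $b^{-1/2}\le x\le b^{1/2}$. Lemma 3(b) gives

$$
-J(\tilde\nu)\ge\frac12L^{-C}e^{-u/2}\int_{-R}^Rf(\zeta)\,d\zeta\ge\frac14L^{-C}e^{-u/2}.
$$

Finally, (5), (9) and (10) give $|\tilde\nu|\le L^Ce^{\Phi_{d/2}(\Omega(u))}\mu_u$. Dividing $\tilde\nu$ by this factor gives $\nu$. □

**Theorem 3.** *The inequality $n\ge\mathcal N-CL\log L$ holds in each of the following situations.*

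*(a) An algorithm uses at most $n$ evaluations and has error at most $\varepsilon$ on every mixture over $\mathcal S$.*

*(b) We have $d\ge36$, and a formula (3) with $n$ fixed nodes has error at most $\varepsilon$ on $\mathcal S$, where $c$ and the $w_j$ may be arbitrary functions of the order of $\Sigma$ and of $\operatorname{tr}(\Sigma^2)$.*

**Proof.** We may assume $n\le L^2$, since $\mathcal N\le L^2/\pi^2$. We may also assume $T\ge3\log b+1$, since otherwise $\mathcal N\le CL\log L$. Put $I=[2\log b,\,T-\log b]$ and $\mathcal U=I\cap L^{-2}\mathbb Z$. The set $\mathcal U$ has at most $2L^3$ elements.

For (a), let $\mu$ be the average of the measures $\mu_u$ over $u\in\mathcal U$. Run the algorithm on $\mu$, and form $\Omega$ from the nodes it uses. Suppose that $u\in\mathcal U$ and $\Omega(u)\le L$, and take $\nu$ from Lemma 4. Then $\mu\pm\nu/|\mathcal U|$ are probability measures whose transforms agree with $F_\mu$ at those nodes. The algorithm makes the same queries and returns the same answer for both. Therefore

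$$
|J(\nu)|\le2L^3\varepsilon. \tag{15}
$$

For (b), form $\Omega$ from the fixed nodes and take $\nu$ in the same way. By Lemma 3(c), $\nu$ is carried by matrices on which $c$ and the $w_j$ are constant. Thus $\int Q\,d\nu=0$, and (15) holds again.

In both situations, (13) and (15) give $\Phi_{d/2}(\Omega(u))\ge L-u/2-C\log L$. By (5),

$$
\Omega(u)\ge\Phi_{d/2}^{-1}(L-u/2)-C\log L. \tag{16}
$$

This is trivially true when $\Omega(u)>L$, so it holds on all of $\mathcal U$. By (8), $\Omega$ is $CL^2$-Lipschitz, and so (16) extends to $I$ with a larger $C$.

Now integrate (16) over $I$ and use (12). The set $[0,T]\setminus I$ has length $3\log b$, and the integrand in (6) is at most $L$. We obtain $2\pi n\ge2\pi\mathcal N-CL\log L$. □

The integral method of [1] allows any gamma variable as the reference in (1). The two gamma approximations used there are determined by the order, $\operatorname{tr}(\Sigma)$ and $\operatorname{tr}(\Sigma^2)$. Part (b) shows that, for $d\ge36$ and fixed nodes, no reference determined by these data saves more than $O(L\log L)$ nodes.

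## 3. Dependence on Dimension and Use in KL-Divergence

### 3.1. The Transition in the Dimension

For $0<q\le\infty$, define

$$
\Lambda(q)=\frac1\pi\int_0^1\Phi_{q/2}^{-1}(y)\,dy .
$$

**Corollary 1.** *Let $n$ be either $n_{\rm rule}$ or $n_{\rm alg}$, under the assumptions of Theorem 1.*

*(a) If $\kappa\ge\varepsilon^{-2}$, then $n=L^2\Lambda(d/L)+O(L\log L)$. The function $\Lambda$ is continuous and increases strictly from $1/(2\pi^2)$ to $1/\pi^2$. For $0<t<\infty$, its graph is given by*

$$
q=\frac2{\Phi_1(t)},\qquad\Lambda=\frac{\pi t^2+2(1+t^2)\arctan t-2t}{4\pi\,\Phi_1(t)^2}. \tag{17}
$$

*(b) For every $\kappa$,*

$$
n=\frac{T(4L-T)}{8\pi^2}+O(dL\log L)\quad(d<\infty),\qquad
n=\frac{T(4L-T)}{4\pi^2}+O(L\log L)\quad(d\ge L^2).
$$

*All implied constants are absolute.*

**Proof.** In (a) we have $T=2L$. The scaling relation $\Phi_{ck}(c\omega)=c\,\Phi_k(\omega)$ turns (6) into $L^2\Lambda(d/L)$. For $\omega>0$, the value $\Phi_k(\omega)$ decreases strictly and continuously from $\pi\omega$ to $\pi\omega/2$ as $k$ increases. This gives the properties of $\Lambda$.

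For (17), put $k=q/2$ and choose $t$ with $\Phi_k(kt)=1$. Then $\Lambda=\pi^{-1}k^2\int_0^tx\,\Phi_1'(x)\,dx$, which evaluates to the stated expression.

For (b), only values $\omega\le L$ occur in (6). For these,

$$
0\le\pi\omega-\Phi_k(\omega)=\int_0^\omega\arctan(k/t)\,dt\le\frac\pi2+k\log L .
$$

Thus $\Phi_{d/2}^{-1}(y)=y/\pi+O(d\log L)$ for $0\le y\le L$. If $d\ge L^2$, then (5) gives $\Phi_{d/2}^{-1}(y)=2y/\pi+O(1)$ instead. Integration finishes the proof. □

Table 1 lists values of (17) at $t=10,\,3,\,1,\,0.2$, together with the two limits.

**Table 1.** The leading constant for unrestricted condition number (rounded).

| $d/L$ | $\to0$ | 0.071 | 0.27 | 1.0 | 6.0 | $\infty$ |
|---|---|---|---|---|---|---|
| $\pi^2\Lambda$ | 0.50 | 0.59 | 0.69 | 0.83 | 0.96 | 1 |

### 3.2. ACG and ZEG Distributions

Consider two ACG distributions on $\mathbb S^{d-1}$ with scatter matrices $\Sigma_1$ and $\Sigma_2$, and put $\Sigma=\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$. Theorem 4 of [1] states that

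$$
\mathrm{KL}=-\tfrac12\log\det\Sigma+\tfrac d2\big(J(\Sigma)-\psi(d/2)-\log2\big), \tag{18}
$$

where $\psi$ is the digamma function. For two ZEG distributions, Theorem 3 of [1] gives the divergence as closed-form terms plus $(d/2-a)J(\Sigma)$, where $a$ is the shape parameter of the second distribution. A rule $Q$ is used in these formulas by replacing $J(\Sigma)$ with $\log\operatorname{tr}(\Sigma)+Q(\Sigma/\operatorname{tr}(\Sigma))$.

**Corollary 2.** *Let $2\le d<\infty$ and $L=\log(d/(2\Delta))\ge L_0$. The least number of nodes in a rule that gives (18) within $\Delta$ for all pairs of ACG distributions is*

$$
L^2\Lambda(d/L)+O(L\log L).
$$

*The same holds for ZEG distributions with a given $a\ne d/2$, provided that $L=\log(|d/2-a|/\Delta)\ge L_0$.*

**Proof.** The requirement is that $|Q-J|\le e^{-L}$ on all unit-trace positive definite matrices of order $d$. A matrix of smaller order, padded with zeros, is a limit of these. Both $Q$ and $J$ are continuous in this limit, the latter by (1) and (2). The requirement is therefore accuracy on $\mathcal S(d,\infty)$, and Corollary 1(a) applies. □

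## 4. Conclusions

We have determined, up to $O(L\log L)$, the number of nodes that a fixed rule needs in the integral method. For unrestricted condition number, at least $(1-o(1))L^2/(2\pi^2)$ nodes are necessary in every dimension $d\ge2$. On the other hand, $(1+o(1))L^2/\pi^2$ nodes suffice for all dimensions at once.

The result has two limitations. It is asymptotic, and its constants have not been optimized for machine precision. Also, the bound for nonlinear algorithms needs mixtures. For a single unit-trace form of order $d$, exact values at $d-1$ distinct positive nodes determine the polynomial $\det(I+s\Sigma)$, and hence $J(\Sigma)$. Our bound therefore covers adaptive routines only when they are required to be accurate on mixtures as well.

## Appendix A. Proof of Lemma 1

Define an entire function $\varphi$ by $\varphi(0)=0$ and

$$
\varphi'(z)=6+\pi^{-3/2}\int_{\mathbb R}\omega(v)\,e^{-(z-v)^2/\pi^2}\,dv .
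$$

The normalized Gaussian kernel has integral one for every complex $z$. For $|y|\le\pi$, the Lipschitz condition gives

$$
|\varphi'(u+iy)-6-\omega(u)|\le e\,\pi^{-3/2}\int_{\mathbb R}|v|\,e^{-v^2/\pi^2}dv=e\sqrt\pi<5 .
$$

Hence $\varphi'$ is bounded on this strip, and $\omega+1\le\varphi'\le\omega+11$ on $\mathbb R$. Integrating vertically gives

$$
\operatorname{Im}\varphi(u+iy)\ge y\,(\omega(u)+1)\qquad(0\le y\le\pi). \tag{A1}
$$

Define the nodes by $\varphi(u_j)=2\pi j$ and put $w_j=2\pi/\varphi'(u_j)$. The count in (a) is immediate. If $\omega_0$ is the minimum of $\omega$ on a unit interval, that interval has at most $1+(\omega_0+12)/(2\pi)$ nodes. Each has weight at most $2\pi/(\omega_0+1)$. This proves (a).

By (A1) and reflection, the only poles of $\cot(\varphi/2)$ in the strip are the $u_j$, with residues $w_j/\pi$. Integrate $g\cot(\varphi/2)/(2i)$ around the region in (b), cut off by vertical segments at real points where $\varphi$ is an odd multiple of $\pi$.

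The cotangent is uniformly bounded on these segments. Near the real axis this follows from the bound on $\varphi'$, and elsewhere from (A1). Their contributions therefore vanish as they move to infinity.

Let $\mathcal C$ be the curve $u+i\theta(u)$, oriented from left to right. We have $\cot(\varphi/2)=-i\big(1+2e^{i\varphi}/(1-e^{i\varphi})\big)$. The residue theorem and conjugate symmetry now give

$$
\sum_jw_jg(u_j)-\int_{\mathbb R}g(u)\,du=2\operatorname{Re}\int_{\mathcal C}g(z)\frac{e^{i\varphi(z)}}{1-e^{i\varphi(z)}}\,dz .
$$

On $\mathcal C$, (A1) gives $|e^{i\varphi}|\le e^{-\omega\theta-1}$, so the fraction has modulus at most $e^{-\omega\theta}$. Since $|dz|\le\sqrt2\,du$, part (b) follows. □

## Appendix B. Proof of Lemma 2

We first construct the required function and then solve for $h$. Put

$$
B(\zeta)=\prod_{j=0}^n\tanh\frac{\zeta-\zeta_j}8\,\tanh\frac{\zeta-\bar\zeta_j}8 .
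$$

In the variable $e^{\zeta/4}$ this is a Blaschke product of the right half-plane. Thus $B$ is analytic and $|B|\le1$ for $|\operatorname{Im}\zeta|\le2\pi$.

For real $x,y$ we have $|\tanh(x+iy)|\ge|\tanh x|$. Therefore $B(v)\ge\prod_j\tanh^2((v-\operatorname{Re}\zeta_j)/8)$ on $\mathbb R$, and Jensen's inequality gives $\int B\chi\ge e^{-2\pi\omega}$. The function $f_0=B\chi/\int B\chi$ is a probability density on $\mathbb R$ and vanishes at every $\zeta_j$. It satisfies

$$
|f_0(v+iy)|\le C\exp\Big(2\pi\omega-\frac{\cosh(v/8)}{\sqrt2}\Big)\qquad(|y|\le2\pi). \tag{B1}
$$

Take $R=8\log(C_0(1+\omega))$ with a large absolute constant $C_0$. Then (B1) gives $\int_{|v|>R}e^{2|v|}f_0(v)\,dv\le1/2$. Consequently,

$$
\int_{-R}^Rf_0(v)\,dv\ge\frac12,\qquad\int_{\mathbb R}e^{2|v|}f_0(v)\,dv\le C(1+\omega)^{16}. \tag{B2}
$$

Let $M(z)=\int_{\mathbb R}e^{zv}f_0(v)\,dv$, an entire function. Write $z=\gamma+i\xi$ with $|\gamma|\le2$. Moving the path to $\operatorname{Im}v=2\pi\operatorname{sgn}\xi$ and using (B1) gives $|M(z)|\le Ce^{2\pi(\omega-|\xi|)}$. Together with (B2), this yields

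$$
|M(z)|\le C(1+\omega)^{16}e^{-2\pi(|\xi|-\omega)_+}. \tag{B3}
$$

The beta integral gives the Mellin transform

$$
\widehat K(z)=\int_0^\infty x^{z-1}K_k(x)\,dx=\frac{k^z\,\Gamma(z)\Gamma(k-z)}{\Gamma(k)}\qquad(0<\gamma<k).
$$

Its reciprocal extends to an entire function. We claim that, uniformly in $k\ge1/2$ and $|\gamma|\le2$,

$$
|1/\widehat K(z)|\le C(1+|\xi|)^6e^{\Phi_k(|\xi|)}. \tag{B4}
$$

Stirling's formula gives $|1/\Gamma(z)|\le C(1+|\xi|)^{5/2}e^{\pi|\xi|/2}$. For the other factor, put $p=k+3-\gamma\ge k+1$ and write

$$
\frac1{\Gamma(k-z)}=\frac{(k-z)(k+1-z)(k+2-z)}{\Gamma(p-i\xi)} .
$$

The numerator has modulus at most $Ck^3(1+|\xi|)^3$, and $\Gamma(p)\ge C^{-1}k^{3-\gamma}\Gamma(k)$. Euler's product for the gamma function gives

$$
\begin{aligned}
\log\Big|\frac{\Gamma(p)}{\Gamma(p-i\xi)}\Big|
&=\frac12\sum_{j\ge0}\log\Big(1+\frac{\xi^2}{(p+j)^2}\Big)\\
&\le\frac12\int_k^\infty\log\Big(1+\frac{\xi^2}{t^2}\Big)dt
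=\int_0^{|\xi|}\arctan\frac tk\,dt .
\end{aligned}
$$

The last equality follows by differentiating in $\xi$. Combining these estimates proves (B4).

Now define

$$
h(v)=\frac1{2\pi}\int_{\mathbb R}e^{zv}\frac{M(z)}{\widehat K(z)}\,d\xi .
$$

Since $\Phi_k'\le\pi$, (B3) and (B4) bound the integrand by

$$
Ce^{\gamma v}(1+\omega)^{16}e^{\Phi_k(\omega)}(1+|\xi|)^6e^{-\pi(|\xi|-\omega)_+}.
$$

By Cauchy's theorem, $h$ does not depend on $\gamma\in[-2,2]$. Choosing $\gamma=-2\operatorname{sgn}v$ proves (9). The function $h$ is continuous, and it is real by conjugate symmetry.

On the line $\gamma=1/4$, Fourier inversion gives $\int e^{-zv}h(v)\,dv=M(z)/\widehat K(z)$. For $f$ as in the statement, Fubini's theorem then gives

$$
\int_{\mathbb R}e^{z\zeta}f(\zeta)\,d\zeta=\widehat K(z)\int_{\mathbb R}e^{-zv}h(v)\,dv=M(z).
$$

Hence $f=f_0$ on $\mathbb R$. The kernel $K_k(e^{\zeta+v})$ is bounded, uniformly in $v$, on every closed substrip of $|\operatorname{Im}\zeta|<\pi$. So $f$ is analytic in that strip and equals $f_0$ throughout it. □

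## Appendix C. Proof of Lemma 3

The map $\sigma$ takes $\mathbb C\setminus[-b,-1/b]$ into $\mathcal D$. Suppose that $x(s)=-1/t$ with $1/b\le t\le b$. If $y(s)=s$, then $s$ is negative. If $y(s)=s^2/(1+s)$, then $1+s+te^{-u}s^2=0$ with $0<te^{-u}\le1/b<1/4$, and again $s$ is negative. Hence $\sigma(x(s))\in\mathcal D$ for all $s\in\mathcal D\cup\{0\}$.

The functions $W$ below extend analytically to $\mathcal D$, so it suffices to verify (11) for $s\ge0$. Put

$$
t=t(v)=\frac{1/b+e^v/k}{1+e^v/(kb)}\in(1/b,b),\qquad a(v)=\Big(1+\frac{e^v}{kb}\Big)^{-k}\in(0,1).
$$

Direct multiplication shows that, for $x\ge0$,

$$
a(v)(1+tx)^{-k}=(1+x/b)^{-k}K_k\big(e^v\sigma(x)\big). \tag{C1}
$$

**Case $d\le35$.** Let every $\Sigma_i(v)$ be the diagonal matrix of order two, with decreasing entries, that has trace one and determinant $te^{-u}$. Its condition number is at most $e^u/t\le be^u\le\kappa$, and

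$$
\det(I+s\Sigma_i(v))=1+s+te^{-u}s^2=(1+s)(1+tx).
$$

By (C1), identity (11) holds with $\alpha_0=a$, $\alpha_1=\alpha_2=\alpha_3=0$ and

$$
W(s)=\big[(1+s)(1+x/b)\big]^{-1/2}.
$$

The expression in brackets is a quadratic in $s$ with negative roots. Part (b) follows from $1+s\le2+y(s)=2+e^ux$.

**Case $d\ge36$.** The factor $(1+tx)^{-k}$ comes from $2k$ eigenvalues equal to $te^{-u}$. Other eigenvalues must move with $t$ to keep the traces fixed. We cancel their effect on the transform by combining four matrices.

Let $A_0(z)=\prod_{j=1}^5(1+jz)$ and $A_i(z)=A_0(z)+\eta z^{i+2}$ for $i=1,2,3$. Fix an absolute $\eta>0$ so small that each $A_i$ has five negative roots. Put $A=A_0A_1A_2A_3$ and

$$
P_i(z)=\frac{A(z)}{A_i(z)}=\prod_{l=1}^{15}(1+c_{il}z),
$$

where the $c_{il}$ are positive absolute constants. Each $P_i$ agrees with $A_0^3$ modulo $z^3$. Therefore $\sum_lc_{il}=45$ and $\sum_lc_{il}^2=165$ for every $i$. Moreover,

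$$
\frac1{P_i(z)}-\frac1{P_0(z)}=\frac{\eta z^{i+2}}{A(z)}\qquad(i=1,2,3). \tag{C2}
$$

Put $\beta=4kbe^{-u}\le2L^2/b$ and $\tau=t/(4kb)$. Then $k\tau\le1/4$ and $\tau\le1/2$. Define $p_1<p_2$ by

$$
p_1+p_2=3-k\tau,\qquad p_1^2+p_2^2=5-k\tau^2 .
$$

These equations give $(p_2-p_1)^2=1+k\tau(6-k\tau-2\tau)\in[1,5/2]$. So $p_1$ and $p_2$ are real and lie in $[1/2,3]$. By (C2),

$$
\frac{z^3(1+p_1z)(1+p_2z)}{A(z)}=\sum_{i=0}^3\frac{\gamma_i}{P_i(z)}, \tag{C3}
$$

where $(\gamma_1,\gamma_2,\gamma_3)=\eta^{-1}(1,\,p_1+p_2,\,p_1p_2)$ and $\gamma_0=-\gamma_1-\gamma_2-\gamma_3$.

Let $\Sigma_i(v)$ be diagonal with the following entries:

- $\lambda_0=1-96\beta$, once;
- $\beta\tau=te^{-u}$, with multiplicity $2k$;
- $\beta p_1,\ \beta p_2,\ \beta c_{i1},\dots,\beta c_{i,15}$, each twice.

Its order is $2k+35\le d$, its trace is one, and the trace of its square is $\lambda_0^2+340\beta^2$. This proves (c). For large $L$, all entries lie in $[e^{-u}/b,\,1]$. The condition number is thus at most $be^u\le\kappa$, and $\Sigma_i(v)\in\mathcal S$.

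With $z=\beta s=4kbx$, we have

$$
F_{\Sigma_i(v)}(s)=\frac{(1+\lambda_0s)^{-1/2}(1+tx)^{-k}}{(1+p_1z)(1+p_2z)P_i(z)} .
$$

By (C1) and (C3), identity (11) holds with $\alpha_i=a\gamma_i$ and

$$
W(s)=(1+\lambda_0s)^{-1/2}(1+x/b)^{-k}\frac{z^3}{A(z)} .
$$

The coefficients $\alpha_i$ are bounded by an absolute constant, and $W$ does not depend on $v$.

Finally, let $b^{-1/2}\le x\le b^{1/2}$. Then $1\le z\le b^2$, so $z^3/A(z)\ge C^{-1}b^{-34}$. Also $(1+x/b)^{-k}\ge e^{-k/\sqrt b}\ge1/2$ and $1+\lambda_0s\le2e^u\sqrt b$. These estimates prove (b). □
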